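# Winning Probabilities in Finite Time for Multi-Agent Consensus with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In a memory consensus protocol, agents copy opinions that their neighbours held up to $m$ rounds earlier. Kohan Marzagão et al. (2021) computed the probability that each opinion eventually wins. They left open how long one must wait, and conjectured that memory shortens the wait on nearly bipartite graphs.

We prove a finite-time form of their theorem. For every connected undirected graph and every memory distribution of depth $m$, we determine the worst-case time needed for consensus with high probability. The answer is exact up to factors depending only on $m$ and an additive logarithm. On unweighted undirected graphs, it follows that one layer of memory is optimal up to an absolute constant, that the conjecture holds at the level of orders of magnitude, and that the largest speed-up on $n$-node non-bipartite graphs has order $n^{3/2}$. On strongly connected directed graphs, for a fixed distribution giving weight to the two latest rounds, we determine the time up to a logarithmic factor.

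## 1 Introduction

A simple way for agents on a network to agree is for each of them to copy a random neighbour in every round. With simultaneous updates this can fail, because the two sides of a bipartite graph may exchange opinions forever. Kohan Marzagão et al. (2021) removed such deadlocks by letting agents copy outdated opinions. Their main theorem gives the probability $w_c$ that opinion $c$ wins.

That theorem concerns an infinite horizon. A protocol that is stopped at round $t$ has elected $c$ with some probability at most $w_c$, and its designer needs to know the shortfall. Bounds for lazy reversible voter models do not apply, since the chain underlying a memory process is in general neither lazy nor reversible. The original paper studied durations by simulation. It asked for theoretical convergence times, for a description of the graphs that benefit from memory, and for the trade-off between depth and speed.

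This paper bounds the shortfall from both sides. Let $D\in\{1,\dots,m+1\}$ be the random age of a copied opinion. For an undirected graph, let $\lambda_n$ be the smallest eigenvalue of its transition matrix, and let $\gamma$ be the exponential rate at which two continuous-time random walks meet. The main contributions are:

1. A proof that, on connected undirected graphs, the worst-case shortfall decays exponentially on the time scale
$$\frac1\gamma+\frac1{1+\lambda_n+\Pr(D\text{ is even})}+\max_{d\ge2}\frac1{\Pr(d\nmid D)}.$$
The constants in the upper bound depend only on $m$. The matching lower bound has absolute constants, and holds once this scale exceeds an absolute constant (Theorem 1).
2. A proof that, on strongly connected directed graphs, the time scale is the meeting time of two lazy walks, up to a factor $\log n$. Here the law of $D$ is fixed and gives positive probability to $1$ and $2$ (Theorem 2). This covers the setting of the original theorem.
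3. The order of the speed-up that memory gives to high-probability consensus. On connected, unweighted, non-bipartite undirected graphs it is $1+\gamma/(1+\lambda_n)$, one layer attains it, and its maximum has order $n^{3/2}$. On long directed cycles, $m$ layers beat one layer by a factor of order at least $m$.

## 2 Background and Main Definitions

We write $\lesssim$ and $\asymp$ for inequality and equality up to absolute constants. The constants $c,C>0$ are absolute unless a subscript or the text says otherwise, and may change from line to line.

### 2.1 Memoryless Consensus Protocol

Let $G$ be a strongly connected weighted directed graph on a set $V$ of $n\ge2$ nodes, with loops allowed. Its weight matrix $H$ is stochastic, with stationary distribution $\mu$ and $\mu_{\min}=\min_v\mu(v)$. Each node holds one of at least two available colours. In the memoryless protocol, every node $v$ independently copies node $u$ with probability $H(v,u)$ in each round.

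We call $G$ **undirected** if $\mu(v)H(v,u)=\mu(u)H(u,v)$ for all $u,v$. It is also **unweighted** if neighbours are chosen uniformly, in which case $\mu_{\min}\ge n^{-2}$. For undirected $G$, let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$ be the eigenvalues of $H$. On $L^2(\mu\otimes\mu)$ put
$$H_1=H\otimes I,\qquad H_2=I\otimes H,\qquad \mathcal E(F)=\langle F,(2I-H_1-H_2)F\rangle .$$
This is a Dirichlet form, so replacing $F$ by $|F|$ or by $(1-F)_+$ does not increase it.

**Definition 1 (Meeting Rate).** The meeting rate of an undirected graph is
$$\gamma=\min\{\mathcal E(F):\ \|F\|_2=1,\ F(v,v)=0\text{ for all }v\}.$$

Take $F(x,y)$ proportional to $f(x)-f(y)$, where $Hf=\lambda_2f$, and then proportional to $\mathbf 1_{x\ne y}$. This gives
$$0<\gamma\le1-\lambda_2\le2,\qquad \gamma\le4\sum_v\mu(v)^2.\tag{1}$$
For the last bound, note that $\mathcal E(\mathbf 1_{x\neq y})\le2\sum\mu(v)^2$, and use $\gamma\le2$ if $\sum\mu(v)^2>1/2$.

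### 2.2 Memory Consensus Protocol

**Definition 2 (Memory Process).** A **memory law** of depth $m\ge0$ is a probability vector $p=(p_0,\dots,p_m)$ with $p_m>0$. Its **delay** $D$ equals $i+1$ with probability $p_i$. The process starts from a **history** of colourings $R_{-m},\dots,R_0$. In round $t\ge1$, each node $v$ independently draws $u\sim H(v,\cdot)$ and an independent delay $D$, and sets $R_t(v)=R_{t-D}(u)$. Colour $c$ **has won by round $t$** if $R_{t-m},\dots,R_t$ are all identically $c$.

Depth $0$ is the memoryless protocol. We write
$$M=m+1,\qquad \alpha_i=p_i+\dots+p_m,\qquad \sigma=\mathbb ED=\sum_{i=0}^m\alpha_i .$$
Theorem 1 of Kohan Marzagão et al. (2021) states that, if $m\ge1$ and all $p_i$ are positive, then colour $c$ eventually wins with probability
$$w_c=\sum_{i=0}^m\frac{\alpha_i}{\sigma}\sum_{v:\,R_{-i}(v)=c}\mu(v).\tag{2}$$

**Definition 3 (Finite-Time Error).** The error of (2) at round $t$ is
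$$\Delta(t)=\max_{\text{histories}}\ \sum_c\big|w_c-\Pr(c\text{ has won by round }t)\big|.$$
We set $T(\varepsilon)=\inf\{t:\Delta(t)\le\varepsilon\}$.

## 3 Framework and Theoretical Results for Finite-Time Winning Probabilities

Four questions guide the analysis. The first three are answered here, and the last in Section 4.

- **Q1. Reduction to Two Walks:** Which simpler quantity controls $\Delta(t)$?
- **Q2. Who Wins, and When:** How fast does $\Delta(t)$ decay on undirected graphs?
- **Q3. Directed Graphs:** What remains true without reversibility?
- **Q4. The Value of Memory:** Which graphs gain from memory, and how many layers do they need?

### 3.1 A Framework of Lineages

The memory graph of Kohan Marzagão et al. (2021) has nodes $(v,i)$, where $0\le i\le m$ is the **layer**. Node $(v,i)$ holds the colour $R_{t-i}(v)$ in round $t$. The memory process is then the memoryless process with matrix
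$$P\big((v,0),(u,i)\big)=p_iH(v,u),\qquad P\big((v,i),(v,i-1)\big)=1\quad(i\ge1),$$
whose stationary distribution is $\pi(v,i)=\alpha_i\mu(v)/\sigma$.

We call a Markov chain with matrix $P$ a **lineage**. A lineage started in layer $0$ makes its $k$th return to that layer at time $S_k$ and node $X_k$. Here $S_k$ is a sum of $k$ independent delays, and $X$ is an independent $H$-walk.

Let $q(t)$ be the probability that two independent lineages have not met by time $t$, maximised over their starting states. The classical duality with coalescing walks answers Q1.

**Proposition 1.** *The error $\Delta(t)$ is the largest probability, over histories, that no colour has won by round $t$. Moreover,*
$$\tfrac12q(t)\le\Delta(t)\le nMq(t).$$
*The limit $\rho=\lim_sq(s)^{1/s}$ exists, and $q(t)\ge\rho^t$ for all $t$.*

*Proof.* The $\pi$-mass of colour $c$ is a martingale that starts at $w_c$ and equals $1$ once $c$ has won. So $w_c\ge\Pr(c\text{ has won by round }t)$, and summing over $c$ proves the first claim.

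Trace the colours at round $t$ back to round $0$. Any two traces are independent lineages until they meet, and coincide afterwards. If all $nM$ traces merge with a fixed one, some colour has won. This gives the upper bound. For the lower bound, colour the history independently and uniformly with two colours. Two traces that have not met then carry different colours with probability $1/2$.

Finally, $q$ is submultiplicative, so $\rho=\inf_sq(s)^{1/s}$. ∎

**Proposition 2.** *Suppose that $Hf=\lambda f$ for a non-constant complex function $f$, and that $\zeta\neq0$ satisfies $\lambda\,\mathbb E\zeta^{-D}=1$. Then $q(t)\ge|\zeta|^t$. This also holds if $p_m=0$.*

*Proof.* The function $F(v,i)=\zeta^{-i}f(v)$ satisfies $PF=\zeta F$. Start two lineages at states $a,b$ that maximise $|F(a)-F(b)|$, and merge them when they meet. Then $|\zeta|^t|F(a)-F(b)|\le q(t)|F(a)-F(b)|$. ∎

### 3.2 Results on Undirected Graphs

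Throughout this subsection $G$ is undirected, and
$$\tau=\tau(G,p)=\frac1\gamma+\frac1{1+\lambda_n+\Pr(D\text{ is even})}+\max_{d\ge2}\frac1{\Pr(d\nmid D)}\ \in[1,\infty].\tag{3}$$

The upper bound rests on two facts: lineages mix on the scale $\tau$, and mixed lineages meet on the scale $1/\gamma$.

**Proposition 3 (Mixing).** *If $\tau<\infty$ and $F$ has $\pi$-mean zero, then in $L^2(\pi)$*
$$\|P^{2M}F\|_2^2\le\Big(1+\frac1{18M^4\tau}\Big)^{-1}\|F\|_2^2.$$

*Proof.* An orthonormal eigenbasis of $H$ splits $L^2(\pi)$ into orthogonal $P$-invariant subspaces. So we may assume that $F(v,i)=f(v)a_{-i}$, where $Hf=\lambda f$ and $\|f\|_{L^2(\mu)}=1$. Then $P^tF(v,i)=f(v)a_{t-i}$, where $a_t=\lambda\,\mathbb Ea_{t-D}$ for $t\ge1$.

Put $N_t=\sum_i\alpha_ia_{t-i}^2=\sigma\|P^tF\|_2^2$. Since $\alpha_i-\alpha_{i+1}=p_i$,
$$N_{t-1}-N_t=\mathbb Ea_{t-D}^2-a_t^2=\operatorname{Var}(a_{t-D})+(1-\lambda^2)(\mathbb Ea_{t-D})^2 .$$
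Let $\Lambda=N_0-N_{2M}$ and $\mathcal I=\{1,\dots,2M\}$. Let $s=1$ if $\lambda\ge0$, and $s=-1$ otherwise. Because $(1-|\lambda|)^2\le1-|\lambda|\le1-\lambda^2$, every $t\in\mathcal I$ satisfies
$$(1-|\lambda|)a_t^2\le\Lambda,\qquad \mathbb E(a_t-sa_{t-D})^2\le\Lambda.\tag{4}$$
It suffices to prove $\max_{\mathcal I}a_t^2\le18M^3\tau\Lambda$, since this gives $N_{2M}\le18M^4\tau(N_0-N_{2M})$.

If $1-|\lambda|\ge1/(2\tau)$, this follows from (4). Otherwise, as $1-\lambda_2\ge\gamma\ge1/\tau$, only two cases remain:

- $\lambda=1$;
- $\lambda<0$ and, by (3), $\Pr(D\text{ is even})>1/(2\tau)$.

Let $J=\{j:\Pr(D=j)\ge1/(2M\tau)\}$. The delays outside $J$ have total probability below $1/(2\tau)$. By (3), $\gcd J=1$. In the second case $J$ also contains an even number. Join $t,t'\in\mathcal I$ when $|t-t'|\in J$. By (4), every such edge satisfies
$$|a_t-sa_{t'}|\le\beta:=\sqrt{2M\tau\Lambda}.$$

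Any list of steps from $\pm J$ that leads from one point of $\mathcal I$ to another can be ordered so as to stay in $\mathcal I$. While steps of both signs remain, move up from the lower half and down from the upper half. After that the route is monotone. Hence the graph on $\mathcal I$ is connected.

If $\lambda=1$, the mean-zero condition gives $\sum_i\alpha_ia_{2M-i}=0$. So $\min_{\mathcal I}a_t\le0\le\max_{\mathcal I}a_t$, and connectivity gives $\max_{\mathcal I}|a_t|\le2M\beta$.

In the second case, choose an even $j\in J$ and an odd $j'\in J$. Taking $j'$ steps $+j$ and $j$ steps $-j'$ gives an odd closed walk. Every point of $\mathcal I$ therefore lies on an odd closed walk of length at most $6M$. Following that walk gives $2|a_t|\le6M\beta$.

In both cases $a_t^2\le9M^2\beta^2=18M^3\tau\Lambda$. ∎

The next proof weights collisions by an equilibrium measure, as in Benjamini, Pemantle, and Peres (1995). Multiplying by $I+H_1$ suppresses the eigenvalues near $-1$ while preserving positivity.

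**Proposition 4 (Meeting).** *Two independent stationary lineages meet before time $L=\lceil1/\gamma\rceil$ with probability at least $1/(200\sigma^2)$.*

*Proof.* Put $Q=H_1H_2$ and $z=1-\gamma/4\ge1/2$. Let $\phi(x,y)=\mathbb E_{x,y}z^{\theta}$, where $\theta$ is the time at which the $Q$-chain hits the diagonal and $z^\infty=0$. The function $\eta=(I-zQ)\phi$ is nonnegative and supported on the diagonal, where $\phi=1$. Hence
$$\kappa:=\langle\eta,1\rangle=\langle\eta,\phi\rangle=(1-z)\|\phi\|_2^2+z\langle\phi,(I-Q)\phi\rangle .$$

For $\lambda,\lambda'\in[-1,1]$ we have
$$(1+\lambda)^2(2-\lambda-\lambda')\le4(1-\lambda\lambda').$$
Both sides are affine in $\lambda'$, so it is enough to check $\lambda'=\pm1$. It follows that $\psi=(I+H_1)\phi$ satisfies $\mathcal E(\psi)\le8\kappa$. Also $\|\psi\|_2^2\le4\|\phi\|_2^2\le16\kappa/\gamma$. Since $\psi\ge\phi$, the function $(1-\psi)_+$ vanishes on the diagonal. By Definition 1,
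$$1\le\|(1-\psi)_+\|_2+\|\psi\|_2\le(\sqrt8+4)\sqrt{\kappa/\gamma},$$
so $\kappa\ge\gamma/49$.

Next, $\sum_kz^k\langle\eta,Q^k\eta\rangle=\kappa$, and all terms are nonnegative. As $z^k\ge3/4$ for $k<L$, we get $\sum_{k<L}\langle\eta,Q^k\eta\rangle\le4\kappa/3$.

Let $Z_t=\eta(v,v)$ if both lineages are at $(v,0)$ at time $t$, and $Z_t=0$ if there is no such $v$. Then $Z=\sum_{t<L}Z_t$ has mean $L\kappa/\sigma^2$. Because $\sum_k\Pr(S_k=t)\le1$, Cauchy–Schwarz gives
$$P^t\big((x,0),(y,0)\big)^2=\Big(\sum_{k\le t}\Pr(S_k=t)H^k(x,y)\Big)^2\le\sum_{k\le t}\Pr(S_k=t)H^k(x,y)^2 .$$
Thus $\mathbb EZ_0Z_t\le\sigma^{-2}\sum_{k\le t}\Pr(S_k=t)\langle\eta,Q^k\eta\rangle$. By stationarity, $\mathbb EZ^2\le2L\sum_{t<L}\mathbb EZ_0Z_t\le8L\kappa/(3\sigma^2)$. Therefore
$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{3L\kappa}{8\sigma^2}\ge\frac1{200\sigma^2}.\qquad∎$$

For the lower bound we will condition on the delays. We therefore need an estimate that holds for every order in which two walks may move. Its proof adapts the forward–backward martingale method (Lyons and Zheng 1988; Naor et al. 2006).

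**Proposition 5 (Arbitrary Schedules).** *Let $Y_0,\dots,Y_N$ be a Markov chain on $V^2$ started from $\mu\otimes\mu$, whose steps use $H_1$ or $H_2$ in any fixed order. If $\psi\ge0$ everywhere and $\psi\ge1$ on the diagonal, then*
$$\Pr(Y\text{ visits the diagonal})^{1/2}\le4\|\psi\|_2+15\sqrt{N\mathcal E(\psi)}.$$

*Proof.* Let $\phi=(I+H_1)(I+H_2)\psi$, so that $\phi\ge\psi$. Suppose step $r$ uses $A\in\{H_1,H_2\}$, and let $A'$ be the other matrix. Put $g=(I+A')\psi$ and
$$d_r=g(Y_{r+1})-Ag(Y_r),\qquad d_r^*=g(Y_r)-Ag(Y_{r+1}).$$
Then $\phi(Y_{r+1})-\phi(Y_r)=d_r-d_r^*$. The $d_r$ are martingale differences. By reversibility, the $d_r^*$ are martingale differences in reversed time. Both have second moment
$$\langle\psi,(I+A')^2(I+A)(I-A)\psi\rangle\le8\mathcal E(\psi).$$
Write $\sum_{r<t}d_r^*=\sum_{r<N}d_r^*-\sum_{t\le r<N}d_r^*$ and apply Doob's inequality in both directions. This gives
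$$\big\|\max_t\phi(Y_t)\big\|_2\le\|\phi\|_2+(2+1+2)\sqrt{8N\mathcal E(\psi)}.$$
The claim follows because $\|\phi\|_2\le4\|\psi\|_2$ and $\phi\ge1$ on the diagonal. ∎

**Proposition 6 (A Speed Limit for All Memory Laws).** *There is an absolute constant $C$ such that, if $\gamma\le1/C$, then $\rho\ge\exp(-C\gamma/\sigma)$ for every memory law of every depth.*

*Proof.* Fix a sufficiently small absolute constant $\delta>0$, and assume $\gamma\le\delta^2/2$.

Suppose first that $\gamma\ge\delta^2(1-\lambda_2)$, so that $\lambda_2\ge1/2$. Choose $\zeta\in(0,1)$ with $\lambda_2\mathbb E\zeta^{-D}=1$. Jensen's inequality gives $\zeta\ge\lambda_2^{1/\sigma}\ge\exp(-2\gamma/(\delta^2\sigma))$, and Proposition 2 finishes this case. From now on $\gamma<\delta^2(1-\lambda_2)$.

*Step 1: two estimates at one scale.* Let $F\ge0$ be a minimiser in Definition 1, with mean $\bar F$. Then $\operatorname{Var}F\le\gamma/(1-\lambda_2)\le\delta^2$, so $\bar F^2\ge1/2$. The function $\psi=(1-F/\bar F)_+$ equals $1$ on the diagonal, with $\|\psi\|_2^2\le2\delta^2$ and $\mathcal E(\psi)\le2\gamma$.

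Set $L=\lceil\delta/\gamma\rceil\le2\delta/\gamma$. For small $\delta$, Proposition 5 shows that every schedule of at most $10L$ steps satisfies
$$\Pr(Y\text{ visits the diagonal})^{1/2}\le1/32.\tag{5}$$

Both $L$ and $(1-\lambda_2)L$ are at least $1/\delta$. So for $a\ge L$ and every eigenvalue $\lambda\ne1$,
$$|\lambda^a(1+\lambda)|\le\max\{2e^{-(1-\lambda_2)L},1/L\}\le1/8.$$
If $f\ge0$, then $H_1^aH_2^bf\le H_1^a(I+H_1)H_2^b(I+H_2)f$ pointwise. Splitting off the mean of $f$ gives
$$\|H_1^aH_2^bf\|_2\le4\|f\|_1+\tfrac14\|f\|_2\qquad(f\ge0,\ a,b\ge L).\tag{6}$$

*Step 2: balancing the delays.* There is an integer $j\ge0$ such that, with $\ell=2^{j-1}L\sigma$,
$$\Pr(\ell\le S_L<2\ell)\ge4^{-j-1}.$$
Otherwise we would have $\mathbb ES_L<L\sigma/2+\sum_{j\ge0}2^j4^{-j-1}L\sigma=L\sigma$.

Start two lineages $(X,S)$ and $(X',S')$ in layer $0$, at independent nodes with law $\mu$. Group the delays of each into blocks of $L$, and fix an integer $R\ge1$. With probability at least $4^{-2(j+1)(4R+1)}$, the first $4R+1$ blocks of both lineages have sums in $[\ell,2\ell)$. Condition on any delays with this property.

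For $0\le r\le R$, let $k_r=\max\{k:S_k\le4\ell r\}$, and define $k_r'$ likewise. Each window $(4\ell(r-1),4\ell r]$ contains a whole block of each lineage and meets at most five. So $k_r-k_{r-1}$ and $k'_r-k'_{r-1}$ lie in $[L,5L]$.

The pairs $(k,k')$ with $S_k=S'_{k'}$ in this window increase in both coordinates. They therefore lie on a monotone lattice path from $(k_{r-1},k'_{r-1})$ to $(k_r,k_r')$. Along this path, $(X_k,X'_{k'})$ follows a schedule of at most $10L$ steps. Kill the pair when it visits the diagonal.

Lineages that meet in layer $i$ are together in layer $0$ after $i$ more steps. Hence survival through $R$ windows implies that they have not met by time $4\ell R-m$.

*Step 3: survival.* Let $f_r$ be the density, with respect to $\mu\otimes\mu$, of the surviving pair after $r$ windows, with $f_0=1$. Assume that $\|f_{r-1}\|_2\le16\|f_{r-1}\|_1$. By (5) and Cauchy–Schwarz,
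$$\|f_r\|_1\ge\|f_{r-1}\|_1-\tfrac1{32}\|f_{r-1}\|_2\ge\tfrac12\|f_{r-1}\|_1 .$$
Killing only lowers the density, so (6) gives $\|f_r\|_2\le8\|f_{r-1}\|_1\le16\|f_r\|_1$. By induction, $\|f_R\|_1\ge2^{-R}$. Thus for large $R$,
$$q(\lfloor4\ell R\rfloor-m)\ge2^{-R}\,4^{-2(j+1)(4R+1)}.$$
Letting $R\to\infty$ yields $-\log\rho\lesssim(j+1)/\ell\le2/(L\sigma)\le2\gamma/(\delta\sigma)$. ∎

We can now answer Q2.

**Theorem 1.** *Let $G$ be a connected undirected weighted graph, let $p$ be any memory law of depth $m$, and let $\tau$ be given by (3).*

*(a) If $\tau<\infty$, then for all $t\geq 0$,*
$$\Delta(t)\le C_m\,\mu_{\min}^{-2}\exp\big(-t/(C_m\tau)\big).$$

*(b) If $C\le\tau\le\infty$, where $C$ is a suitable absolute constant, then for all $t\geq 0$,*
$$\Delta(t)\ge\tfrac12\exp(-Ct/\tau).$$

*Consequently, for every value of $\tau$ and every $0<\varepsilon\le\min\{1/4,\sqrt{\mu_{\min}}\}$,*
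$$c\,\tau\log(1/\varepsilon)\le\max\{T(\varepsilon),\log(1/\varepsilon)\}\le C_m\,\tau\log(1/\varepsilon).\tag{7}$$

*Proof.* (a) Work in $L^2(\pi\otimes\pi)$. Let $\Pi$ be the projection onto constants. Let $K$ be $P\otimes P$ with the rows and columns of diagonal states set to zero. Put $h=1/(200M^2)$ and $L=\lceil1/\gamma\rceil$.

Proposition 4 gives $\|K^L1\|_2^2\le1-h$. Proposition 3 gives an $s\le C_m\tau$ with $\|(P\otimes P)^s-\Pi\|\le h/4$. Hence
$$\|K^L(P\otimes P)^s\|\le\sqrt{1-h}+h/4\le1-h/4 .$$

Every lineage visits layer $0$ by time $m$. Decomposing at its last such visit shows that it is in layer $i\ge1$ at time $m$ with probability at most $p_i+\dots+p_m=\alpha_i$. As $\alpha_0=1$, its density with respect to $\pi$ at time $m$ is at most $M/\mu_{\min}$. The density of the pair therefore has $L^2$ norm at most $M/\mu_{\min}$. It follows that
$$q\big(m+r(L+s)\big)\le\frac M{\mu_{\min}}(1-h/4)^r\qquad(r\ge0).$$
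Now use Proposition 1, together with $n\le1/\mu_{\min}$ and $L+s\le C_m\tau$.

(b) One of the three terms in (3) is at least $\tau/3$. By Proposition 1, it suffices to show that $q(t)\ge e^{-Ct/\tau}$. If the first term is that large, this is Proposition 6, because $\sigma\ge1$.

Suppose the second term is at least $\tau/3$. Put $\beta=\Pr(D\text{ is even})$, so that $1+\lambda_n+\beta\le3/\tau\le1/2$. Let $D'$ be $D$ conditioned to be odd, and let $P'$ be its lineage matrix on the same state space. Choose $r\in(0,1]$ with $|\lambda_n|\mathbb Er^{-D'}=1$. Then $r\ge|\lambda_n|$, and Proposition 2 applies to $P'$ with $\zeta=-r$. Since $P\ge(1-\beta)P'$ entrywise,
$$q(t)\ge(1-\beta)^{2t}|\lambda_n|^t\ge e^{-4(1+\lambda_n+\beta)t}\ge e^{-12t/\tau}.$$

Finally, suppose that $\beta=\Pr(d\nmid D)\le3/\tau\le1/2$ for some $d\ge2$. Then $m\ge1$. While its delays are multiples of $d$, a lineage preserves the sum of time and layer modulo $d$. Starting two lineages in layers $0$ and $1$ gives $q(t)\ge(1-\beta)^{2t}\ge e^{-12t/\tau}$.

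The bounds (7) follow from (a) and (b). The lower one is trivial when $\tau<C$. ∎

In particular, (2) gives the winning probabilities from every history exactly when $\tau<\infty$. This means that the possible delays have greatest common divisor $1$, and that some delay is even if $G$ is bipartite.

**Example 1.** For one layer of memory,
$$\tau=\frac1\gamma+\frac1{1+\lambda_n+p_1}+\frac1{p_0}.$$
So it is enough to consult the past with probability of order $\gamma$ to remove the slowdown caused by near-bipartiteness.

### 3.3 Results on Directed Graphs

To answer Q3, we compare different ways of timing the same two walks. A **clock** is a random walk $W$ on $\mathbb Z^2$ whose step has nonnegative coordinates and exponential tails. We require the step law to be symmetric in the two coordinates, and the differences of its support points to generate $\mathbb Z^2$.

Let $X,X'$ be $H$-walks, independent of each other and of $W$, and put $\Gamma=\{(k,k'):X_k=X'_{k'}\}$. Let $e(W)\ge1$ be the expected number of steps for $W$ to hit $\Gamma$ from the origin, maximised over $X_0,X'_0$. The clock with steps uniform on $\{0,1\}^2$ gives $t_{\rm meet}$, the worst-case expected meeting time of two lazy walks.

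The next proof compares energies through Fourier transforms, a classical device for Lévy processes (Hawkes 1979).

**Proposition 7.** *Any two clocks satisfy $e(W')\le C\,e(W)$, where $C$ depends on the clocks but not on $G$.*

*Proof.* All constants in this proof may depend on the clocks. Let $N$ be the larger of $\lceil2e(W)\rceil$ and a large constant, and put $z=1-1/N$. Define $\mathcal G(u)=\sum_jz^j\Pr(W_j-W_0=u)$, and define $\mathcal G'$ likewise.

On $[-\pi,\pi]^2$, the characteristic function $\chi$ of the step of any clock satisfies
$$1-\operatorname{Re}\chi(\theta)\asymp|\theta|^2,\qquad \operatorname{Im}\chi(\theta)=a(\theta_1+\theta_2)+O(|\theta|^2)$$
for some $a>0$. Hence
$$\operatorname{Re}\frac1{1-z\chi(\theta)}\asymp\frac{N^{-1}+|\theta|^2}{(N^{-1}+|\theta|^2+|\theta_1+\theta_2|)^2}.$$
By Parseval's identity, every finitely supported real function $\nu$ therefore satisfies
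$$\sum_{u,v}\nu(u)\nu(v)\mathcal G'(v-u)\le C\sum_{u,v}\nu(u)\nu(v)\mathcal G(v-u).\tag{8}$$

Start $W$ uniformly in $A=\{N\le k<2N,\ |k-k'|\le\sqrt N\}$. For a large constant $b$, the inequalities of Markov and Kolmogorov show that it stays in
$$B=\{N\le k\le bN,\ |k-k'|\le b\sqrt N\}$$
for $N$ steps with probability at least $3/4$. By the Markov property of $X$ and $X'$, it hits $\Gamma$ within $N$ steps with probability at least $1/2$.

Condition on $X,X'$. Let $J$ be the hitting time of $\Gamma\cap B$, and put $\nu(u)=\mathbb E[z^J;\,J<\infty,\,W_J=u]$. The total mass $h$ of $\nu$ has average at least $z^N/4\ge1/16$ over $X,X'$. For $v\in\Gamma\cap B$, decomposing at $J$ gives
$$\sum_u\nu(u)\mathcal G(v-u)=\frac1{|A|}\sum_{u\in A}\mathcal G(v-u)\le\frac N{|A|}\le N^{-1/2}.$$
So the left side of (8) is at most $ChN^{-1/2}$.

The local central limit theorem gives $\mathcal G'(u)\ge cN^{-1/2}$ on $B$. Indeed, at least $c\sqrt N$ times $j\asymp N$ have $|u-\mathbb E(W'_j-W'_0)|\le C\sqrt N$, and each contributes at least $c/N$.

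Now run $W'$ from the origin, killing it with probability $1/N$ at each step. Let $Z$ be the sum of $\nu(W'_j)/\mathcal G'(W'_j)$ over its lifetime. Then $\mathbb EZ=h$ and
$$\mathbb EZ^2\le2\sum_{u,v\in B}\nu(u)\nu(v)\frac{\mathcal G'(v-u)}{\mathcal G'(v)}\le Ch .$$
So $W'$ hits $\Gamma$ before it is killed with probability at least $h/C$.

Average over $X,X'$ and discard lifetimes longer than a large multiple of $N$. From any $X_0,X_0'$, the clock $W'$ then hits $\Gamma$ within $CN$ steps with probability at least $c$. Restarting after each failure gives $e(W')\le CN$. ∎

**Theorem 2.** *Let $p$ be a memory law with $p_0,p_1>0$. On every strongly connected weighted directed graph,*
$$\Delta(t)\le2nM\exp\big(-t/(C_p\,t_{\rm meet})\big)\quad\text{for all }t\ge0,$$
*and $\Delta(t)\ge1/4$ for $t<t_{\rm meet}/C_p$.*

*Proof.* From any pair of states, two lineages are both in layer $0$ after $m$ steps with probability at least $p_0^{2m}$. So the waiting times for their simultaneous visits to layer $0$ have exponential tails.

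For lineages started in layer $0$, the step counts $(k,k')$ at these visits form a random walk $W$, independent of $X,X'$. Its step is symmetric and can equal $(1,1)$, $(2,1)$ or $(1,2)$. Thus $W$ is a clock. By Proposition 7, $e(W)$ and $t_{\rm meet}$ agree up to factors depending on $p$.

Let $t_p\ge1$ be the worst-case expected meeting time of two lineages. Wald's identity gives $t_p\le C_pe(W)$. Conversely, every meeting is followed within $m$ steps by one in layer $0$, so $e(W)\le t_p+m$. Hence $t_p$ is also comparable to $t_{\rm meet}$.

Markov's inequality gives $q(\lceil2t_p\rceil)\le1/2$. On the other hand, $q(t)\le1/2$ implies $t_p\le\sum_{s\ge0}q(s)\le2t$ by submultiplicativity. Both claims now follow from Proposition 1. ∎

## 4 Analysis of Duration of Processes

We turn to Q4. For $n\ge4$, define the **duration**
$$\mathcal T(G,p)=\max\{T(1/n),\log n\}.$$
By Proposition 1, $T(1/n)$ is the number of rounds that ensures consensus with probability $1-1/n$ from every history. On unweighted undirected graphs, the floor $\log n$ matters only when $\tau$ is bounded.

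The **gain** of $G$ is its memoryless duration divided by $\inf_p\mathcal T(G,p)$. The infimum runs over all laws of all depths, so the law may be tuned to the graph.

**Corollary 1 (Who Benefits from Memory).** *Let $G$ be connected, unweighted and undirected, with $n\ge4$. Then*
$$\inf_p\mathcal T(G,p)\asymp\mathcal T\big(G,(\tfrac12,\tfrac12)\big)\asymp\frac{\log n}\gamma .$$
*If $G$ is not bipartite, its gain has order $1+\gamma/(1+\lambda_n)$.*

*Proof.* Apply (7) with $\varepsilon=1/n$. Its lower constant is absolute, and $\tau\ge1/\gamma$ for every law. The law $(\frac12,\frac12)$ has $\tau\le1/\gamma+4\le9/\gamma$. The memoryless law has $\tau=1/\gamma+1/(1+\lambda_n)+1$. ∎

The quantity $1+\lambda_n$ vanishes exactly on bipartite graphs, and is a standard measure of closeness to them (Trevisan 2012). Corollary 1 thus gives a precise form to the conjecture of Kohan Marzagão et al. (2021). Along a sequence of such graphs, the gain tends to infinity if and only if $1+\lambda_n=o(\gamma)$.

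**Example 2.** Cliques, odd cycles and square tori of odd side satisfy $1-\lambda_2\le4(1+\lambda_n)$. By (1), memory of any depth gains at most a constant factor on them.

**Corollary 2 (The Largest Gain).** *The maximum gain among connected, unweighted, non-bipartite undirected graphs on $n$ nodes has order $n^{3/2}$.*

*Proof.* Let $\mathrm{vol}\le n^2$ be the sum of the degrees, with a loop counted once. For $h:V\to\mathbb R$, write
$$\mathcal D(h)=\langle h,(I-H)h\rangle_\mu=\frac1{\mathrm{vol}}\sum_{\text{edges }xy}(h(x)-h(y))^2 .$$

*Upper bound.* Let $f$ be a unit eigenfunction for $\lambda_n$. Then
$$\delta:=1+\lambda_n=\tfrac12\sum_{x,y}\mu(x)H(x,y)(f(x)+f(y))^2 .$$
As $G$ is not bipartite, some edge or loop $x_0y_0$ has $f(x_0)f(y_0)\ge0$. Hence $f(x_0)^2\le2\delta\,\mathrm{vol}$.

Let $u$ be $|f|$ minus its mean. Then $\mathcal D(u)\le\delta$, and $\|u\|_2^2\le\delta/\gamma$ by (1). Join any node $x$ by a path to a node where $u$ is zero or has the opposite sign. Telescoping $u|u|$ along this path and applying Cauchy–Schwarz gives
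$$u(x)^2\le\sum_{\text{edges }ab}|u(a)-u(b)|\big(|u(a)|+|u(b)|\big)\lesssim\mathrm{vol}\sqrt{\mathcal D(u)}\,\|u\|_2\le\frac{\delta\,\mathrm{vol}}{\sqrt\gamma}.$$
Since $1\le\max|f|\le|f(x_0)|+2\max|u|$ and $\gamma\le2$, we obtain $\delta\gtrsim\sqrt\gamma/\mathrm{vol}$. By (1), $\gamma\le4n/\mathrm{vol}$. Therefore
$$\gamma/\delta\lesssim\mathrm{vol}\sqrt\gamma\lesssim\sqrt{n\cdot\mathrm{vol}}\le n^{3/2}.$$

*Lower bound.* Let $n$ be large and let $\ell\le\sqrt n$ be odd. Take a complete bipartite graph $B$ on $n-\ell+1$ nodes, with sides as equal as possible. Attach a cycle $o=v_0,v_1,\dots,v_\ell=o$ at a node $o\in B$. Then $\mathrm{vol}\asymp n^2$.

Consider the function equal to $1$ on the side of $o$, to $-1$ on the other side, and to $(-1)^j(1-2j/\ell)$ at $v_j$. Its Rayleigh quotient gives $1+\lambda_n\lesssim1/(\ell n^2)$.

It remains to bound $\gamma$. For any $h$ we have $h(v_j)^2\le2h(o)^2+2\ell\,\mathrm{vol}\,\mathcal D(h)$. Summing over the cycle and using $\ell^2\le n$ gives
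$$\|h\|_2^2\lesssim\|h\mathbf 1_B\|_2^2+n\mathcal D(h).\tag{9}$$

Suppose that $h(y)=0$ for some $y\in B$. The edges at $y$ show that the sum of $h^2$ over the opposite side is at most $\mathrm{vol}\,\mathcal D(h)$. For $x$ on the side of $y$, average $h(x)^2\le2(h(x)-h(x'))^2+2h(x')^2$ over $x'$ on the opposite side. Summing gives $\sum_Bh^2\lesssim\mathrm{vol}\,\mathcal D(h)$. As $\mu\asymp1/n$ on $B$, (9) yields $\|h\|_2^2\lesssim n\mathcal D(h)$.

Now let $F$ vanish on the diagonal. Applying the last bound to $F(\cdot,y)$ for each $y\in B$ gives $\|F\mathbf 1_{V\times B}\|_2^2\lesssim n\mathcal E(F)$. Applying (9) to each $F(x,\cdot)$ then gives $\|F\|_2^2\lesssim n\mathcal E(F)$. So $\gamma\gtrsim1/n$, and the gain is at least of order $n\ell$. Take $\ell\asymp\sqrt n$. ∎

The case $\ell=1$ is a biclique with a loop, the topology that benefited most in the original simulations. Its gain grows at least linearly in $n$.

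The optimality of one layer does not extend to directed graphs.

**Proposition 8 (Depth Helps on Directed Cycles).** *On the directed $n$-cycle, for large $n$, every law of depth at most $1$ has $\mathcal T\gtrsim n^2\log n$. For each $m\ge2$ there is a law of depth $m$ with $\mathcal T\lesssim(n^2/m)\log n$ for all $n\ge n_0(m)$.*

*Proof.* For depth at most $1$, we have $\log\mathbb Ee^{sD}=\sigma s+O(|s|^2)$ near $0$, uniformly in the law. Rouché's theorem gives a solution of $\log\mathbb Ee^{sD}=-2\pi\mathrm i/n$ with $\operatorname{Re}s=O(n^{-2})$. Proposition 2, with $\lambda=e^{2\pi\mathrm i/n}$ and $\zeta=e^{-s}$, gives $q(t)\ge e^{-Ct/n^2}$. This proves the first claim.

For the second, take $p_m=1/M$ and $p_0=p_1=(1-1/M)/2$. Then $\sigma\le5/2$ and $\operatorname{Var}D\ge M/6$. Start lineages at $(x,i)$ and $(y,j)$, and choose $0\le r<n$ with $y+r\equiv x\pmod n$. They meet at time $i+S_k$ if
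$$Z_k=i+S_k-j-S'_{k+r}$$
vanishes. The increments of $Z$ form a symmetric irreducible walk on $\mathbb Z$, independent of $Z_0$. Its steps are bounded by $M$ and have variance at least $M/3$.

Fix $m$ and let $n\to\infty$. All estimates below are uniform in the starting states. With probability $1-o(1)$ we have $|Z_0|\le3n$. Put $N=\lceil Cn^2/M\rceil$ for a large absolute $C$. By the central limit theorem, $Z$ reaches or crosses $0$ within $N$ steps with probability at least $1/3$. At that moment $|Z|\le M$, so by recurrence it hits $0$ within $N$ further steps with probability $1-o(1)$. Finally, $i+S_{2N}\le6N$ with probability $1-o(1)$.

Hence $q(6N)\le3/4$ for large $n$, and Proposition 1 completes the proof. ∎

## 5 Related Work

The protocol, the memory graph and formula (2) are due to Kohan Marzagão et al. (2021), who build on Cooper and Rivera (2016). Bounding consensus through pairwise meetings goes back at least to Hassin and Peleg (2001). Sharper bounds on expected consensus times are known for lazy or continuous-time reversible walks (Oliveira 2012; Kanade, Mallmann-Trenn, and Sauerwald 2019; Oliveira and Peres 2019). The last two papers also bound hitting times using the square root of the relaxation time, and the upper bound in Corollary 2 is in that spirit.

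Koval, Peres, and Trapman (2026) use low-energy functions on pairs of nodes to bound continuous-time meeting times on random graphs. Astoquillca (2026) compares collision properties in discrete and continuous time on bounded-degree graphs through Green kernels, which is related to Proposition 7. Hermon and Peres (2017) show that averaging two consecutive steps removes near-periodicity as an obstacle to mixing. The factors $I+H_i$ play a similar role here. These three works do not treat memory protocols.

In population genetics, copying from earlier generations is called a seed bank. The renewal description of lineages appears in Kaj, Krone, and Lascoux (2001) and Blath et al. (2013) for well-mixed populations, and in den Hollander and Pederzani (2017) for colonies on a torus. For deterministic symmetric linear iterations with known spectral bounds, Sarlette (2014) proved that one memory slot gives the best guaranteed acceleration. Corollary 1 reaches a similar conclusion for random copying, graph by graph and up to a constant.

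## 6 Conclusions and Future Work

On connected undirected graphs, the winning probabilities of a memory process are approached on the time scale (3), up to factors depending on the depth. Its three terms measure the difficulty of meeting, the closeness to a bipartite deadlock, and the periodicity of the delays. On unweighted undirected graphs, memory reduces the order of the duration only through the second term, and one layer suffices for that.

Some questions remain open. Theorem 1 places the worst-case *expected* consensus time between $c\tau$ and $C_m\tau\log(2/\mu_{\min})$, and we have not closed this gap. Our bounds do not resolve constant factors, such as the gain observed in simulations on odd cycles. On directed graphs, we do not know whether $m$ layers can beat one layer by more than a factor of order $m$.
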